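# A Short Proof of the Conservative Reformulation for Robust Contextual Portfolio Optimization with Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

**Problem definition:** Wang, Dai, Hanasusanto and Ho study mean-variance portfolio selection when returns and side information follow a Gaussian mixture with uncertain parameters. Their main theorem bounds the worst-case problem by an explicit second-order cone program. We seek an elementary proof of this theorem. **Methodology/results:** One block matrix identity gives the errors in the conditional mean, the conditional covariance and the likelihood exponent of a component. Centering the variance at the estimated mean decouples the components, and one chain of inequalities finishes the proof. The argument covers the original program with its original constants, and it avoids an intermediate estimate that we show to be false. **Managerial implications:** The guarantee of the cone program is valid, and it persists with smaller robustness penalties.

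**Keywords:** Robust portfolio selection, Side information, Gaussian mixtures, Schur complement

## 1 Introduction

An investor who observes economic indicators before trading should evaluate portfolios under the conditional distribution of returns. Gaussian mixtures suit this task because their components can represent market regimes and their conditional moments are explicit. Those moments, however, depend nonlinearly on parameters that must be estimated.

Wang, Dai, Hanasusanto and Ho, hereafter WDHH, therefore minimize the worst conditional mean-variance cost over all parameters near an estimate. Their main result (WDHH, Theorem 2) bounds this problem from above by a second-order cone program. The proof rests on ten lemmas (their Lemmas 2–11), semidefinite duality, the Charnes–Cooper transformation and strong linear programming duality. We know of no other proof. The closest later work, by Yoon et al. (2025), bounds the estimation error of conditional expectations of bounded losses. Its constants contain the same perturbation factors as those of WDHH.

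Our tools are classical. The variance is the smallest second moment about a constant, a fact that Shyamalkumar and Wang (2026) also use for robust mixture portfolios. Perturbations of Schur complements are analyzed by Higham (1990) and Stewart (1995). The exact difference formula that we use is a matrix form of the identity of Alessandrini (1988) for Dirichlet-to-Neumann maps; see Ervedoza and de Gournay (2011, Proposition 2.8) for a discrete version. Bordering a covariance matrix by its mean is familiar from the sweep operator in regression (Little and Rubin, 2002). From WDHH we retain the splitting of a density error into an exponential part and a determinant part, and our last step is weak duality for their linear program.

This paper makes three contributions.

1. We prove the theorem with one perturbation lemma and a determinant inequality. No auxiliary optimization problem is introduced, and the only result quoted is Weyl's eigenvalue inequality.

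2. We dispense with all error estimates for the normalized mixture weights and for the overall conditional mean. This also repairs the original argument, which has a gap at that point.

3. We obtain smaller radii at no extra cost. If $\kappa$ bounds the condition number of a component, the factors $1+\kappa$ and $\kappa^2$ of WDHH become $\sqrt{\kappa}$ and $\kappa$.

Section 2 states the model, and Section 3 proves the theorem. Section 4 gives two examples that clarify the original statement and proof, and Section 5 concludes. The determinant inequality is verified in the appendix.

**Notations.** We write $[K]=\{1,\dots,K\}$, $\Delta_K$ for the probability simplex, $\mathbf e$ for the all-ones vector and $I$ for an identity matrix. Vector norms are Euclidean and matrix norms are spectral. The relation $A\preceq B$ means that $B-A$ is positive semidefinite, and $\mathcal N(\cdot\,|\,\mu,\Sigma)$ is the Gaussian density. A hat indicates that a quantity is evaluated at the estimated parameters.

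## 2 Contextual Mean-Variance Model with Uncertain Mixture Parameters

Let the returns $\tilde r\in\mathbb R^n$ and the side information $\tilde s\in\mathbb R^d$ follow a joint Gaussian mixture with parameters $\theta=\{p^k,\mu^k,\Sigma^k\}_{k=1}^K$. Subscripts $r$ and $s$ select the corresponding blocks. For a fixed observation $s$, define

$$
\begin{aligned}
\mu^k_{r|s}&=\mu^k_r+\Sigma^k_{rs}(\Sigma^k_{ss})^{-1}(s-\mu^k_s), &
N_k&=\mathcal N(s\,|\,\mu^k_s,\Sigma^k_{ss}),\\
\Sigma^k_{r|s}&=\Sigma^k_{rr}-\Sigma^k_{rs}(\Sigma^k_{ss})^{-1}\Sigma^k_{sr}, &
\varphi_k&=p^kN_k.
\end{aligned}
$$

Each of these quantities involves a single component. The components interact through

$$
p^k_{r|s}=\frac{\varphi_k}{\mathbf e^\top\varphi},\qquad
\mu_{r|s}=\sum_{k}p^k_{r|s}\mu^k_{r|s},\qquad
\Omega^k_{r|s}=\Sigma^k_{r|s}+(\mu^k_{r|s}-\mu_{r|s})(\mu^k_{r|s}-\mu_{r|s})^\top .
$$

With risk aversion $\eta\ge0$, the conditional mean-variance cost of a portfolio $w$ is

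$$
f(w,\theta)=\sum_{k}p^k_{r|s}\left(-w^\top\mu^k_{r|s}+\eta\,w^\top\Omega^k_{r|s}w\right).
$$

Given an estimate $\hat\theta$ and tolerances $\epsilon_p,\epsilon_\mu,\epsilon_\Sigma\ge0$, the robust problem is

$$
\min_{w\in\Delta_n}\ \sup_{\theta\in\mathcal Y}\ f(w,\theta),\tag{1}
$$

where $\mathcal Y$ consists of the parameters with $p\in\Delta_K$ and

$$
|p^k-\hat p^k|\le\epsilon_p,\qquad \|\mu^k-\hat\mu^k\|\le\epsilon_\mu,\qquad \|\Sigma^k-\hat\Sigma^k\|\le\epsilon_\Sigma\qquad\forall k\in[K].
$$

All covariance matrices, in $\mathcal Y$ and in $\hat\theta$, are understood to respect a given eigenvalue floor $\underline\alpha>0$:

$$
\Sigma^k\succeq\underline\alpha I,\qquad \hat\Sigma^k\succeq\underline\alpha I\qquad\forall k\in[K].\tag{2}
$$

WDHH state the floor for the true covariances in their Assumption 1, and they use it in the form (2) in the proofs of their Lemmas 7 and 9. Example 1 shows that their theorem is false if either half of (2) is dropped.

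We now record the constants of WDHH. Let

$$
\alpha_k=\max\{\underline\alpha,\lambda_{\min}(\hat\Sigma^k)-\epsilon_\Sigma\},\qquad
\beta_k=\|\hat\Sigma^k\|+\epsilon_\Sigma,\qquad
\gamma_k=\|s-\hat\mu^k_s\|+\epsilon_\mu .
$$

By (2) and $-\epsilon_\Sigma I\preceq\Sigma^k-\hat\Sigma^k\preceq\epsilon_\Sigma I$, every $\theta\in\mathcal Y$ satisfies

$$
\alpha_kI\preceq\Sigma^k,\hat\Sigma^k\preceq\beta_kI,\tag{3}
$$

and the diagonal blocks inherit these bounds. Put $\kappa_k=\beta_k/\alpha_k\ge1$ and $v^k=\hat\mu^k_{r|s}-\hat\mu_{r|s}$. The radii of WDHH are

$$
\begin{aligned}
\rho^k_\mu&=(1+\kappa_k)\left(\epsilon_\mu+\frac{\|s\|+\|\hat\mu^k_s\|}{\alpha_k}\,\epsilon_\Sigma\right),\\
\rho^k_\Sigma&=\kappa_k^2\epsilon_\Sigma+(\rho^k_\mu+\zeta)\left(2\|v^k\|+\rho^k_\mu+\zeta\right),\\
\rho^k_p&=(\hat p^k+\epsilon_p)\sigma_k+\epsilon_p\hat N_k,\qquad \rho_p=\max_k\rho^k_p,
\end{aligned}
$$

where

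$$
\begin{aligned}
\sigma_k&=\frac{\epsilon_\Sigma\gamma_k^2+2\alpha_k\epsilon_\mu\gamma_k}{2\alpha_k^2\sqrt{(2\pi\alpha_k)^d}}
+\frac{\det(\hat\Sigma^k_{ss}+\epsilon_\Sigma I)-\det\hat\Sigma^k_{ss}}{2\alpha_k^d}\,\hat N_k,\\
\zeta&=\sum_{j}\left[(\hat p^j_{r|s}+\rho^j_p)\rho^j_\mu+\rho^j_p\|\hat\mu^j_{r|s}\|\right].
\end{aligned}
$$

## 3 Conservative Reformulation of the Robust Problem

Our argument produces the radii

$$
\bar\rho^k_\mu=\sqrt{\kappa_k}\left(\epsilon_\mu+\frac{\|s-\hat\mu^k_s\|}{\alpha_k}\,\epsilon_\Sigma\right),\qquad
\bar\rho^k_\Sigma=\kappa_k\epsilon_\Sigma+\bar\rho^k_\mu\left(2\|v^k\|+\bar\rho^k_\mu\right).
$$

Since $\kappa_k\ge1$ and $\zeta\ge0$, termwise comparison gives

$$
\bar\rho^k_\mu\le\rho^k_\mu,\qquad\bar\rho^k_\Sigma\le\rho^k_\Sigma.\tag{4}
$$

We first treat one component. Its conditional covariance, conditional mean and likelihood exponent are blocks of the same Schur complement, so their errors can be computed together.

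**Lemma 1** (Component Errors)**.** *For every $\theta\in\mathcal Y$ and $k\in[K]$,*

$$
\|\Sigma^k_{r|s}-\hat\Sigma^k_{r|s}\|\le\kappa_k\epsilon_\Sigma,\qquad
\|\mu^k_{r|s}-\hat\mu^k_{r|s}\|\le\bar\rho^k_\mu,\qquad
|\varphi_k-\hat\varphi_k|\le\rho^k_p.
$$

*Proof of Lemma 1.* Every quantity in this proof belongs to component $k$, and we omit the index. Let $q=(s-\mu_s)^\top\Sigma_{ss}^{-1}(s-\mu_s)$ and

$$
X=\begin{bmatrix}I\\-\Sigma_{ss}^{-1}\Sigma_{sr}\end{bmatrix},\quad
y=\begin{bmatrix}0\\\Sigma_{ss}^{-1}(s-\mu_s)\end{bmatrix},\quad
T=\begin{bmatrix}X&y\\0&1\end{bmatrix},\quad
M=\begin{bmatrix}\Sigma_{rr}&\Sigma_{rs}&\mu_r\\\Sigma_{sr}&\Sigma_{ss}&\mu_s-s\\\mu_r^\top&(\mu_s-s)^\top&0\end{bmatrix}.
$$

Multiplication gives

$$
MT=\begin{bmatrix}\Sigma_{r|s}&\mu_{r|s}\\0&0\\\mu_{r|s}^\top&-q\end{bmatrix},
\qquad\text{so}\qquad
\hat T^\top MT=T^\top MT=\begin{bmatrix}\Sigma_{r|s}&\mu_{r|s}\\\mu_{r|s}^\top&-q\end{bmatrix}=:S,
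$$

because $T$ and $\hat T$ differ only in the $d$ rows that meet the zero rows of $MT$. Transposing yields $S=T^\top M\hat T$, and exchanging $\theta$ with $\hat\theta$ in the display yields $\hat S=T^\top\hat M\hat T$. Hence

$$
S-\hat S=T^\top(M-\hat M)\hat T.
$$

With $E=\Sigma-\hat\Sigma$ and $h=\mu-\hat\mu$, the blocks of this identity read

$$
\Sigma_{r|s}-\hat\Sigma_{r|s}=X^\top E\hat X,\qquad
\mu_{r|s}-\hat\mu_{r|s}=X^\top(h+E\hat y),\qquad
\hat q-q=y^\top E\hat y+h^\top(y+\hat y).\tag{5}
$$

By (3), we have $\alpha X^\top X\preceq X^\top\Sigma X=\Sigma_{r|s}\preceq\Sigma_{rr}\preceq\beta I$. Thus $\|X\|\le\sqrt\kappa$, and likewise $\|\hat X\|\le\sqrt\kappa$. Also $\|y\|\le\gamma/\alpha$ and $\|\hat y\|\le\|s-\hat\mu_s\|/\alpha\le\gamma/\alpha$. Taking norms in (5) proves the first two claims, together with

$$
|q-\hat q|\le(\epsilon_\Sigma\gamma^2+2\alpha\epsilon_\mu\gamma)/\alpha^2.\tag{6}
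$$

For the third claim, let $D=\det\Sigma_{ss}$, so that $N=e^{-q/2}/\sqrt{(2\pi)^dD}$. Since $D,\hat D\ge\alpha^d$ and $t\mapsto e^{-t}$ is 1-Lipschitz on $[0,\infty)$,

$$
|N-\hat N|=\left|\frac{e^{-q/2}-e^{-\hat q/2}}{\sqrt{(2\pi)^dD}}+\frac{\hat D-D}{D+\sqrt{D\hat D}}\,\hat N\right|
\le\frac{|q-\hat q|}{2\sqrt{(2\pi\alpha)^d}}+\frac{|D-\hat D|}{2\alpha^d}\,\hat N\le\sigma .
$$

The last step uses (6) and the bound $|D-\hat D|\le\det(\hat\Sigma_{ss}+\epsilon_\Sigma I)-\hat D$ of Lemma 2 in Appendix A. Therefore $|\varphi-\hat\varphi|\le p|N-\hat N|+|p-\hat p|\hat N\le(\hat p+\epsilon_p)\sigma+\epsilon_p\hat N$, as required. □

The next statement is Theorem 2 of WDHH.

**Theorem 1** (Conservative Reformulation)**.** *The optimal value of (1) is at most that of the second-order cone program*

$$
\begin{aligned}
\inf\quad&\nu\\
\text{s.t.}\quad&w\in\Delta_n,\ \ u_1,u_2\in\mathbb R^K_+,\ \ \tau\in\mathbb R^K,\ \ \nu\in\mathbb R\\
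&-w^\top\hat\mu^k_{r|s}+\rho^k_\mu\|w\|+\eta\,w^\top\big(\hat\Omega^k_{r|s}+\rho^k_\Sigma I\big)w\le\tau_k\qquad\forall k\in[K]\\
&\tau-u_1+u_2-\nu\mathbf e\le0\\
&u_1^\top(\rho_p\mathbf e+\hat\varphi)+u_2^\top(\rho_p\mathbf e-\hat\varphi)\le0 .
\end{aligned}\tag{7}
$$

*Proof of Theorem 1.* Fix a feasible point of (7) and $\theta\in\mathcal Y$. It suffices to show that $f(w,\theta)\le\nu$.

The weighted sum of squares $\sum_kp^k_{r|s}(w^\top\mu^k_{r|s}-c)^2$ is smallest at $c=w^\top\mu_{r|s}$, which is the center used in $f$. Moving the center to $w^\top\hat\mu_{r|s}$ therefore gives

$$
f(w,\theta)\le\sum_kp^k_{r|s}\Big[-w^\top\mu^k_{r|s}+\eta\,w^\top\Sigma^k_{r|s}w+\eta\big(w^\top(\mu^k_{r|s}-\hat\mu_{r|s})\big)^2\Big].\tag{8}
$$

The $k$-th bracket involves the uncertain parameters of component $k$ only. As $\mu^k_{r|s}-\hat\mu_{r|s}=v^k+(\mu^k_{r|s}-\hat\mu^k_{r|s})$, Lemma 1 and the Cauchy–Schwarz inequality yield

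$$
\begin{aligned}
-w^\top\mu^k_{r|s}&\le-w^\top\hat\mu^k_{r|s}+\bar\rho^k_\mu\|w\|,\\
w^\top\Sigma^k_{r|s}w&\le w^\top\hat\Sigma^k_{r|s}w+\kappa_k\epsilon_\Sigma\|w\|^2,\\
\big(w^\top(\mu^k_{r|s}-\hat\mu_{r|s})\big)^2&\le(w^\top v^k)^2+\bar\rho^k_\mu\big(2\|v^k\|+\bar\rho^k_\mu\big)\|w\|^2 .
\end{aligned}
$$

Since $\hat\Omega^k_{r|s}=\hat\Sigma^k_{r|s}+v^k(v^k)^\top$, the bracket is at most $-w^\top\hat\mu^k_{r|s}+\bar\rho^k_\mu\|w\|+\eta\,w^\top(\hat\Omega^k_{r|s}+\bar\rho^k_\Sigma I)w$. By (4) and feasibility, this is at most $\tau_k$.

Now multiply (8) by $\mathbf e^\top\varphi>0$. The last two constraints of (7), the nonnegativity of $\varphi,u_1,u_2$ and the bound $|\varphi_k-\hat\varphi_k|\le\rho_p$ give

$$
(\mathbf e^\top\varphi)\big(f(w,\theta)-\nu\big)\le\varphi^\top(\tau-\nu\mathbf e)\le\varphi^\top(u_1-u_2)
\le u_1^\top(\hat\varphi+\rho_p\mathbf e)-u_2^\top(\hat\varphi-\rho_p\mathbf e)\le0 .
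$$

Hence $f(w,\theta)\le\nu$. □

The original radii entered the proof only as upper bounds on smaller ones, so the program can be tightened.

**Corollary 1** (Smaller Radii and Performance Guarantee)**.** *In (7), replace $\rho^k_\mu$ by $\bar\rho^k_\mu$, $\rho^k_\Sigma$ by $\bar\rho^k_\Sigma$, and $\rho_p\mathbf e$ by $(\rho^1_p,\dots,\rho^K_p)$. The optimal value of the resulting program lies between those of (1) and (7). Moreover, if the true parameter $\theta^\star$ belongs to $\mathcal Y$ with probability at least $1-\delta$, then with probability at least $1-\delta$ every feasible point of either program satisfies $f(w,\theta^\star)\le\nu$.*

*Proof of Corollary 1.* The replacements can only enlarge the feasible set. The proof of Theorem 1, with $|\varphi_k-\hat\varphi_k|\le\rho^k_p$ in its last display, still gives $f(w,\theta)\le\nu$ for all feasible points and all $\theta\in\mathcal Y$. On the event $\theta^\star\in\mathcal Y$, take $\theta=\theta^\star$. □

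## 4 Numerical Examples

Neither example is needed for the proof. The first justifies our reading (2) of the eigenvalue floor.

**Example 1** (Both Floors Are Needed)**.** Let $n=d=K=1$, $\eta=0$, $\hat\mu^1=0$, $\epsilon_p=\epsilon_\mu=0$ and $\epsilon_\Sigma=\underline\alpha=1$. Let the true distribution be standard normal. For $0<t<1/8$, the matrix

$$
A_t=\begin{bmatrix}1&t\\t&2t^2\end{bmatrix}
$$

is positive definite with trace below 2, so $\|A_t-I\|\le1$. A centered Gaussian with this covariance has conditional mean $s/(2t)$.

*No floor on $\mathcal Y$.* Take $\hat\Sigma^1=I$ and $s=-1$. The choice $\Sigma^1=A_t$ has cost $1/(2t)$, so letting $t\to0$ shows that (1) has value $+\infty$. Yet (7) is feasible, with $u_1=u_2=0$ and $\tau=\nu$ large.

*No floor on the estimate.* Take $\hat\Sigma^1=A_t$ and $s=1$. Then $\alpha_1=1$, $\beta_1\le3$ and $\rho^1_\mu\le4$. Setting $u_1=u_2=0$ shows that (7) has value at most $4-1/(2t)<0$. The choice $\Sigma^1=I$ shows that (1) has value at least 0.

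The original proof relies on the estimate $\|\Omega^k_{r|s}-\hat\Omega^k_{r|s}\|\le\rho^k_\Sigma$ in Lemma 2 of WDHH. Its derivation, through their Lemmas 10 and 11, requires $|p^k_{r|s}-\hat p^k_{r|s}|\le\rho^k_p$. Their Lemma 7 supplies such a bound only for the unnormalized weights $\varphi_k$. The second example shows that the estimate itself can fail, even under (2).

**Example 2** (Recentering Is Needed)**.** Let $n=d=1$, $K=2$, $s=0$, $\underline\alpha=1$, $\epsilon_\mu=\epsilon_\Sigma=0$ and $\epsilon_p=1/4$. Take

$$
\hat p=(1/2,1/2),\qquad\hat\mu^1=(1,0),\qquad\hat\mu^2=(-1,0),\qquad\hat\Sigma^1=\hat\Sigma^2=I .
$$

Then $\rho^k_\mu=0$, $\rho^k_p=1/(4\sqrt{2\pi})<0.1$ and $\zeta<0.2$, so $\rho^1_\Sigma=\zeta(2+\zeta)<0.44$. The admissible weights $p=(1/4,3/4)$ give $\mu_{r|s}=-1/2$, and therefore

$$
\Omega^1_{r|s}-\hat\Omega^1_{r|s}=5/4>\rho^1_\Sigma,\qquad\Omega^2_{r|s}-\hat\Omega^2_{r|s}=-3/4 .
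$$

The weighted average of these two errors is $-1/4$. Inequality (8) exploits this cancellation before any component is estimated.

## 5 Conclusion

The conservative reformulation of WDHH follows from an exact formula for the difference of two Schur complements and from a fixed choice of center for the variance. The first handles the errors of a component together, and the second removes the coupling between components. The same proof supports smaller penalties in a program of the same size. We have not tested whether these penalties improve performance on market data.

## References

Giovanni Alessandrini. Stable determination of conductivity by boundary measurements. *Applicable Analysis*, 27:153–172, 1988.

Rajendra Bhatia. *Matrix Analysis*. Springer, 1997.

Sylvain Ervedoza and Frédéric de Gournay. Uniform stability estimates for the discrete Calderón problems. *arXiv preprint arXiv:1104.4858*, 2011.

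Nicholas J. Higham. Analysis of the Cholesky decomposition of a semi-definite matrix. In *Reliable Numerical Computation*, pages 161–185. Oxford University Press, 1990.

Ilse C. F. Ipsen and Rizwana Rehman. Perturbation bounds for determinants and characteristic polynomials. *SIAM Journal on Matrix Analysis and Applications*, 30(2):762–776, 2008.

Roderick J. A. Little and Donald B. Rubin. *Statistical Analysis with Missing Data*. Wiley, second edition, 2002.

N. D. Shyamalkumar and Tianrun Wang. Robust optimal portfolio in a mixture setting with partial ambiguity. *arXiv preprint arXiv:2603.00851*, 2026.

G. W. Stewart. On the perturbation of Schur complements in positive semidefinite matrices. Technical Report UMIACS-TR-95-38, University of Maryland, 1995.

Yijie Wang, Ling Dai, Grani A. Hanasusanto, and Chin Pang Ho (WDHH). Robust contextual portfolio optimization with Gaussian mixture models. Preprint, *Optimization Online*.

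YoungChul Yoon, Ling Dai, Grani A. Hanasusanto, Chin Pang Ho, and Yijie Wang. Data-driven contextual optimization with Gaussian mixtures: Flow-based generalization, robust models, and multistage extensions. *arXiv preprint arXiv:2509.14557*, 2025.

## Appendix A: Proof of an Auxiliary Result

The following inequality is a special case of a bound of Ipsen and Rehman (2008). It is also used within Lemma 5 of WDHH.

**Lemma 2.** *If $A$ and $\hat A$ are positive semidefinite $d\times d$ matrices with $\|A-\hat A\|\le\epsilon$, then*

$$
|\det A-\det\hat A|\le\det(\hat A+\epsilon I)-\det\hat A .
$$

*Proof of Lemma 2.* Weyl's inequality states that the $i$-th largest eigenvalues of two symmetric matrices differ by at most the spectral norm of their difference (Bhatia, 1997, Corollary III.2.6). So if $\hat A$ has eigenvalues $\lambda_i\ge0$, then $A$ has eigenvalues $\lambda_i+t_i$ with $|t_i|\le\epsilon$. The difference $\prod_i(\lambda_i+t_i)-\prod_i\lambda_i$ is a polynomial in $t_1,\dots,t_d$ with nonnegative coefficients. Its absolute value is therefore at most its value at $t_1=\dots=t_d=\epsilon$. □
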